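# Exact Characterization of the Performance Functions of Networked Linear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state variance of an undirected network of identical linear systems is the sum of a rational *performance function* over the nonzero Laplacian eigenvalues. We determine exactly which rational functions occur when the order of the subsystems is unrestricted. For gains with a finite connectivity threshold, every function that is finite and nonnegative beyond the threshold occurs. If the disturbance and input matrices coincide, a nonzero function occurs exactly when it is also bounded below by a positive multiple of $1/(1+\lambda^2)$, and one input suffices. We solve the same two problems for the standard state-feedback gains obtained from a linear matrix inequality (LMI), without measurement noise. For LMI gains with coinciding disturbance and input matrices, the answer is a positive-real condition. In that class, the known graph-theoretic bounds for convex performance functions hold without convexity, up to a factor $25/27$ that is sharp for weighted graphs.

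## I. Introduction

Spectral formulas for the $\mathcal H_2$-norm separate the design of a network from the design of its subsystems. Mousavi and Motee [1] show that the steady-state variance of a network of identical linear systems is $\sum_{i\ge2}\phi(\lambda_i)$, where the $\lambda_i$ are the Laplacian eigenvalues and $\phi$ is rational. Thus every general statement about the effect of topology on this variance is a statement about the set of possible functions $\phi$.

For single and double integrators, the explicit form of $\phi$ gives the scaling laws of [2]. The design methods of [3] take monotonicity and convexity of the performance measure as axioms. In [4], LMI gains are used to obtain unbounded regions of guaranteed $\mathcal H_2$ and $\mathcal H_\infty$ performance, while [5] shows that stability regions can be disconnected for general couplings. The graph-theoretic bounds in [1] require a convex $\phi$. Most examples there are convex and decreasing, but an aircraft model is neither, and the authors suggest that a simple classification may not exist. We are not aware of earlier work on the inverse problem of prescribing $\phi$.

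In this paper, we solve this inverse problem for four classes of designs. The table gives the necessary and sufficient conditions on a nonzero real rational function. Here $B$ and $E$ are the input and disturbance matrices, and the second row assumes no measurement noise.

| Gain | Arbitrary $E$ | $E=B$ |
|---|---|---|
| Threshold at most $c$ | $\phi$ is finite and nonnegative on $(c,\infty)$ | $\phi$ is finite on $(c,\infty)$ and $\inf_{\lambda>c}(1+\lambda^2)\phi(\lambda)>0$ |
| LMI gain of level $c$ | $\phi$ is proper, has no pole in $\operatorname{Re}\lambda\ge c$, and is nonnegative on $(a,\infty)$ for some $a<c$ | $s\,\phi(s+a)$ is stable and positive real for some $a<c$ |

All realizations are exact. The main difficulty is that the modes introduced to shape $\phi$ interact in the Lyapunov equation and create unwanted poles. The last entry of the table parallels Brune's characterization of passive impedances [6], with the Laplacian eigenvalue playing the role of complex frequency. We use it to derive performance bounds and to decide when one graph outperforms another for every design in that class. The proofs are in Appendices A to F.

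## II. Notations and Preliminaries

A real rational function is *stable* if it is proper and its poles have negative real parts. A stable $Z$ is *positive real* if $\operatorname{Re}Z(\mathrm i\omega)\ge0$ for all real $\omega$. We write
$$\|T\|^2=\frac1{2\pi}\int_{\mathbb R}\|T(\mathrm i\omega)\|_F^2\,d\omega,$$
and $\langle\cdot,\cdot\rangle$ is the associated inner product.

We use scalar spectral factorization [8]: if a real rational $w$ is bounded and nonnegative on $[0,\infty)$, then $w(\omega^2)=|f(\mathrm i\omega)|^2$ for a stable $f$. We also use the Poisson formula for a stable $Z$:
$$\frac{Z(\lambda)}{\lambda}=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}Z(\mathrm i\omega)}{\lambda^2+\omega^2}\,d\omega,\qquad\lambda>0. \tag{1}$$

Graphs are undirected and connected, with $N$ nodes, nonnegative weights $k_{ij}$, Laplacian $L$, and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

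## III. Problem Statement

As in [1], the subsystems and the control law are
$$\dot x_i=Ax_i+Bu_i+E\xi_i,\qquad y_i=Hx_i+\sigma\eta_i,\qquad z_i=Cx_i,$$
$$u_i=-K\sum_jk_{ij}(y_i-y_j),$$
where $\xi_i$ and $\eta_i$ are independent unit white noises. We call the real data $(A,B,E,C,H,K,\sigma)$ a *design* and put $A_\lambda=A-\lambda BKH$. The connectivity threshold satisfies $\tilde\lambda(K)\le c$ when $A_\lambda$ is Hurwitz for all $\lambda>c$. Throughout, $c\ge0$ is fixed.

If $\lambda_2>\tilde\lambda(K)$, the steady-state variance of the deviations of the $z_i$ from their average is [1, Theorem 1]
$$\rho(L,K)=\sum_{i=2}^N\phi(\lambda_i),\qquad\phi(\lambda)=\operatorname{Tr}\big(CP(\lambda)C^T\big),$$
where
$$A_\lambda P+PA_\lambda^T+EE^T+\lambda^2\sigma^2BK(BK)^T=0. \tag{2}$$
For $\sigma=0$, we have $\phi(\lambda)=\|T_\lambda\|^2$ with $T_\lambda(s)=C(sI-A_\lambda)^{-1}E$.

**Definition 1.** A design is *matched* if $E=B$. It is an *LMI design of level $c$* if $H=I$, $\sigma=0$, and for some $Q\succ0$,
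$$K=\tfrac12B^TQ^{-1},\qquad AQ+QA^T-cBB^T\prec0. \tag{3}$$

These are the gains of [1, Theorem 5]; see also [4]. The inequality reads $A_cQ+QA_c^T\prec0$ and implies $\tilde\lambda(K)\le c$. Linear-quadratic regulators with positive-definite state weight and identity input weight satisfy (3) with $c=1/2$.

The *research problems* are to find all performance functions of each class of designs, and to determine which topology bounds hold throughout a class.

## IV. Gains with a Minimum Connectivity Threshold

We begin with matched disturbances.

**Theorem 1.** *A nonzero real rational function $\phi$ is the performance function of a matched design with $\tilde\lambda(K)\le c$ if and only if it has no pole in $(c,\infty)$ and*
$$\inf_{\lambda>c}\,(1+\lambda^2)\,\phi(\lambda)>0. \tag{4}$$
*The design can be chosen with one input, one performance output, $H=I$, and $\sigma=0$.*

The construction starts from a familiar approximation in random vibration: the variance of a lightly damped oscillator samples the noise spectrum at its resonance [7]. Here the resonance is at $\sqrt\lambda$. We make the approximation exact by moving the poles of a filter and solving a finite linear system for its spectral numerator. Frequency-dependent damping allows poles of any order at the two ends of the interval.

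**Example 1.** Consider $\ddot x_i+\epsilon\dot x_i=u_i+\xi_i$, $\epsilon>0$, with unit relative position feedback. Let $z_i$ be $x_i$ filtered by $s/(s^2+\epsilon s+1)$. The threshold is zero, and
$$\phi(\lambda)=\frac1{\epsilon\,[(\lambda-1)^2+2\epsilon^2(\lambda+1)]}.$$
For small $\epsilon$, this function has a sharp peak near $\lambda=1$.

Without matching, only the obvious conditions remain.

**Theorem 2.** *A real rational function is the performance function of a design with $\tilde\lambda(K)\le c$ if and only if it is finite and nonnegative on $(c,\infty)$. The design can be chosen with $H=I$ and $\sigma=0$.*

## V. Gains Obtained from the Linear Matrix Inequality

The inequality (3) restricts the poles and the growth of $\phi$. It still permits any finite number of oscillations and real zeros.

**Theorem 3.** *A real rational function $\phi$ is the performance function of an LMI design of level $c$ if and only if it is proper, has no pole in $\operatorname{Re}\lambda\ge c$, and is nonnegative on $(a,\infty)$ for some $a<c$.*

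The state-feedback aircraft design in [1] is an LMI design with $E\ne B$. When (3) is combined with matching, the class is much smaller.

**Theorem 4.** *For a real rational function $\phi$, the following are equivalent.*

*(i) $\phi$ is the performance function of a matched LMI design of level $c$, with any number of inputs.*

*(ii) For some $a<c$, the function $Z(s)=s\,\phi(s+a)$ is stable and positive real.*

*(iii) For some $a<c$ and some stable scalar $f$, we have $\phi(\lambda)=\|f(s)/(s+\lambda-a)\|^2$ for all $\lambda>a$.*

*Moreover, (i) implies that $s\,\phi(s+c)$ is stable and positive real.*

Statement (iii) describes the scalar subsystem $\dot x_i=ax_i+u_i+\xi_i$ with unit gain and output filter $f$. Hence each matched LMI design has the same variance as one filtered first-order design, simultaneously on all graphs with $\lambda_2>c$.

**Example 2.** The double integrator with $K=[1,1]$ and position output has $\phi(\lambda)=1/(2\lambda^2)$ [1]. For any $a>0$, the function $Z(s)=s/(2(s+a)^2)$ is positive real, and the equivalent filter is $f(s)=\sqrt{2a}\,s/(s+a)^2$.

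## VI. Performance Bounds and Comparison of Graphs

Theorems 11 and 12 of [1] give the next two bounds, with constant one, when $\phi$ is convex. For matched LMI designs, convexity can be dropped at a cost of less than eight percent.

**Theorem 5.** *Consider a matched LMI design of level $c$. On $(c,\infty)$, the function $\phi$ is nonincreasing, $(\lambda-c)^2\phi(\lambda)$ is nondecreasing, and there is a convex $\check\phi$ with $\frac{25}{27}\phi\le\check\phi\le\phi$. Every graph with $\lambda_2>c$ and total weight $W$ satisfies*
$$\rho(L,K)\ge\frac{25}{27}\,(N-1)\,\phi\Big(\frac{2W}{N-1}\Big). \tag{5}$$
*If the graph is also unweighted, with $N\ge3$, $M$ edges and maximum degree $\Delta$, then*
$$\rho(L,K)\ge\frac{25}{27}\Big[\phi(1+\Delta)+(N-2)\,\phi\Big(\frac{2M-1-\Delta}{N-2}\Big)\Big]. \tag{6}$$
*The constant in (5) is best possible, already for $N=4$. No positive constant makes (5) valid for all designs of Theorem 1, or for all designs of Theorem 3.*

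Thus, for these designs and graphs, adding links never increases the variance. The uniform complete graph need not be optimal for a given total weight, but it is always within a factor $27/25$ of optimal.

**Theorem 6.** *Let $L$ and $L'$ be Laplacians on $N$ nodes with $\lambda_2,\lambda_2'>c$. Then $\rho(L,K)\le\rho(L',K)$ for every matched LMI design of level $c$ if and only if*
$$\sum_{i=2}^N\frac1{(\lambda_i-c)^2+t}\le\sum_{i=2}^N\frac1{(\lambda_i'-c)^2+t}\qquad\text{for all }t>0. \tag{7}$$

## VII. Conclusion and Discussion

We have identified the performance functions of four classes of designs. We close with two remarks.

*(i)* Neither matching nor the LMI alone makes the variance monotone in the link weights. Together they give monotonicity and near-convexity, regardless of the order of the subsystem.

*(ii)* We have not minimized the order of the realizations. The inverse problem at a fixed order, and the problem for LMI gains with $\sigma>0$, are not addressed here.

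## Appendix A

We use the following *shift* in several proofs. Replacing $A$ by $A_a$ turns $A_\lambda$ into $A_{\lambda+a}$. When $\sigma=0$, it turns $\phi(\lambda)$ into $\phi(\lambda+a)$. It preserves matching and changes the LMI level from $c$ to $c-a$.

**Lemma 1.** *Let $F$ be rational with no nonzero imaginary pole, and suppose that $F(\mathrm i\omega)+F(-\mathrm i\omega)$ is integrable. Then*
$$\frac1{2\pi}\int_{\mathbb R}\big(F(\mathrm i\omega)+F(-\mathrm i\omega)\big)d\omega=-2\sum_{\operatorname{Re}a>0}\operatorname{Res}_aF-\operatorname{Res}_0F-\operatorname{Res}_\infty F. \tag{8}$$

*Proof.* Expand $F$ in partial fractions. Integrability excludes the terms $s^{2l}$, $l\in\mathbb Z$. Odd powers of $s$ contribute zero to both sides. For $\operatorname{Re}a\neq0$, the term $(s-a)^{-l}$ contributes $-\operatorname{sign}\operatorname{Re}a$ to both sides if $l=1$, and zero if $l\ge2$. ∎

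*Proof of Theorem 1:* For necessity, note that the transfer matrix from the measurement noise is $-\lambda\sigma T_\lambda K$. Since $\phi\not\equiv0$, there is $\lambda_0>c$ with $T_{\lambda_0}\ne0$. With $G=KH(sI-A_{\lambda_0})^{-1}B$, the resolvent identity gives $T_{\lambda_0}=T_\lambda(I+(\lambda-\lambda_0)G)$. Hence
$$\phi(\lambda)\ge\|T_\lambda\|^2\ge\frac{\|T_{\lambda_0}\|^2}{(1+|\lambda-\lambda_0|\,\|G\|_\infty)^2},$$
which proves (4). Finiteness follows from stability.

For sufficiency, shift to $c=0$. Write $\phi=p/q$ in lowest terms, with
$$q(\lambda)=\lambda^{m_0}\prod_{j\ge1}(\lambda+a_j^2)^{m_j},$$
where the $a_j$ are distinct and $\operatorname{Re}a_j>0$. Put $D=\deg p$ and $d=\deg q-D$. By (4), $p>0$ on $[0,\infty)$ and $d\le2$.

*Step 1: the feedback loop.* Fix any integer $m\ge\max\{1,m_0,1-d\}$ and let $\beta(x)=x^m/(1+x)^{2m}$. The function $s\beta(-s^2)$ is odd and strictly proper, with poles at $\pm1$. Let $o(s)$ be its principal part at $-1$, so that $s\beta(-s^2)=o(s)-o(-s)$. Define
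$$b(s)=2\big(o(s)-o(0)\big),\qquad\zeta(s)=s^2+\epsilon b(s).$$
Then $b$ is stable, its odd part is $s\beta(-s^2)$, and $b(0)=b'(0)=0$.

We claim that, for small $\epsilon>0$, the monic polynomial $(s+1)^{2m}(\zeta(s)+\lambda)$ is Hurwitz for all $\lambda>0$. At $\lambda=1$ and $\epsilon=0$, its roots are $-1$ and $\pm\mathrm i$. The derivative of the root $\mathrm i$ with respect to $\epsilon$ is $-b(\mathrm i)/(2\mathrm i)$, whose real part is $-\beta(1)/2<0$. This proves the claim at $\lambda=1$. As $\lambda$ varies in $(0,\infty)$, no root reaches the imaginary axis, because $\zeta(0)=0$ and $\operatorname{Im}\zeta(\mathrm i\omega)=\epsilon\omega\beta(\omega^2)\ne0$ for $\omega\ne0$.

*Step 2: placing the poles.* By the implicit function theorem, $\zeta(s)=a_j^2$ has a unique root $a_j(\epsilon)$ near $a_j$ for small $\epsilon$. The polynomial
$$q_\epsilon(x)=x^{m_0}\prod_j(x+a_j(\epsilon)^2)^{m_j}$$
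is real and positive on $(0,\infty)$. For a real polynomial $r$ of degree at most $D$, set
$$h(s)=\frac{s\,r(-s^2)}{q_\epsilon(-s^2)},\qquad F(s)=\frac{h(s)}{\zeta(s)+\lambda},\qquad w(x)=\frac{2\epsilon x\beta(x)r(x)}{q_\epsilon(x)}.$$
By the choice of $m$, the function $w$ is bounded on $[0,\infty)$. Also,
$$F(\mathrm i\omega)+F(-\mathrm i\omega)=\frac{w(\omega^2)}{|\zeta(\mathrm i\omega)+\lambda|^2}.$$
For small $\epsilon>0$ and all $\lambda>0$, Lemma 1 and Step 1 give
$$\frac1{2\pi}\int_{\mathbb R}\frac{w(\omega^2)\,d\omega}{|\zeta(\mathrm i\omega)+\lambda|^2}=\Phi_\epsilon(\lambda):=-2\sum_j\operatorname{Res}_{a_j(\epsilon)}F-\operatorname{Res}_0F-\operatorname{Res}_\infty F. \tag{9}$$
We compute each residue by expanding $1/(\zeta+\lambda)$.

- At $a_j(\epsilon)$, use $\sum_{l\ge0}(a_j^2-\zeta)^l(\lambda+a_j^2)^{-l-1}$. Only $l<m_j$ contributes.
- At $0$, use $\sum_{l\ge0}(-\zeta)^l\lambda^{-l-1}$. Since $\zeta=O(s^2)$ and $h=O(s^{1-2m_0})$, only $l<m_0$ contributes.
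- At $\infty$, use $\sum_{l\ge0}(-\lambda)^l\zeta^{-l-1}$. Since $\zeta\sim s^2$ and $h=O(s^{1-2d})$, only $l\le-d$ contributes.

Therefore $q\Phi_\epsilon$ is a polynomial, and its degree is at most $D$ when $d\le1$. When $d=2$, the coefficient of $1/\lambda$ in the expansion of $\Phi_\epsilon$ at infinity is minus the sum of all finite residues of the odd function $h$. This sum vanishes because $h=O(s^{-3})$, so the degree is again at most $D$.

Thus $\Lambda_\epsilon:r\mapsto q\Phi_\epsilon$ is a linear map of the real polynomials of degree at most $D$ into themselves. The residue formula also defines it at $\epsilon=0$. It is continuous there, since the coefficients above are integrals over fixed circles.

At $\epsilon=0$, the function $F$ is odd, so its residues at $a_j$ and $-a_j$ agree. All its residues sum to zero. Hence $\Phi_0$ is the sum of the residues at $\pm\mathrm i\sqrt\lambda$, which is $r(\lambda)/q(\lambda)$. So $\Lambda_0$ is the identity.

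*Step 3: realization.* Take $r=\Lambda_\epsilon^{-1}p$. As $\epsilon\to0$, we have $r\to p$ within degree $D$, so $r>0$ on $[0,\infty)$ for small $\epsilon$. Factor $w(\omega^2)=|f(\mathrm i\omega)|^2$. Then (9) becomes
$$\phi(\lambda)=\Big\|\frac{f}{\zeta+\lambda}\Big\|^2,\qquad f\text{ stable of relative degree }m+d-1. \tag{10}$$
Write $f=n_f/d_f$ with $d_f$ monic and Hurwitz. Take $(A,B)$ in controllable canonical form with characteristic polynomial $d_f(s+1)^{2m}\zeta$, and take $E=B$. Let $K$ and $C$ be the coefficient rows of $d_f(s+1)^{2m}$ and $n_f(s+1)^{2m}$. Then $T_\lambda=f/(\zeta+\lambda)$, and $A_\lambda$ is Hurwitz for $\lambda>0$ by Step 1. ∎

## Appendix B

*Proof of Theorem 2:* Necessity follows from (2). For sufficiency, shift to $c=0$ and assume $\phi\not\equiv0$. Put
$$\mu=\frac\lambda{1+\lambda},\qquad\psi(\mu)=(1+\lambda)\phi(\lambda).$$
The zeros of $\psi$ in $(0,1)$ have even order. We can therefore write $\psi=q^2\psi_0$, where $q$ is a real polynomial and $\psi_0$ is finite and bounded away from zero on $(0,1)$. Poles of $\psi_0$ at $0$ and $1$ are allowed.

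Let $g_2$ be the sum of the principal parts of $\psi_0$ at its poles in $[1,\infty)$, and let $g_1=\psi_0-g_2$. Both are continuous maps from $[0,1]$ to $(-\infty,+\infty]$, and their sum is positive. Truncating them at a large level and applying the Weierstrass theorem gives $\delta>0$ and a polynomial $r_0$ with
$$g_1+r_0\ge2\delta,\qquad g_2-r_0\ge2\delta\qquad\text{on }[0,1].$$
Let $r=r_0+\delta(2\mu-1)^n$, with $n$ odd and large. Then $g_1+r\ge\delta$ on $(0,\infty)$. This is clear on $(0,1]$ and holds by continuity on a fixed interval to the right of $1$. Beyond that interval, the added power dominates. In the same way, $g_2-r\ge\delta$ on $(-\infty,1)$.

Hence $\psi_0(\mu)=\psi_1(\mu)+\psi_2(1-\mu)$, where $\psi_1$ and $\psi_2$ satisfy the conditions of Theorem 1 with $c=0$. Represent them as in (10), with $m$ so large that both filters have relative degree at least $\ell+1$, where $\ell=\deg q$. Then
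$$\psi(\mu)=\Big\|\frac{q(\mu)}{(s+1)^{\ell+1}}\cdot\frac{(s+1)^{\ell+1}f_1}{\zeta_1+\mu}\Big\|^2+\Big\|\frac{q(\mu)}{(s+1)^{\ell+1}}\cdot\frac{(s+1)^{\ell+1}f_2}{\zeta_2+1-\mu}\Big\|^2.$$
The second factor in each product is realized as in Appendix A. For the first factor, $\mu^j/(s+1)^{\ell+1}$ with $j\le\ell$ is a chain of $\ell+1$ first-order lags in which $j$ of the $\ell$ links have gain $\mu$.

Cascading and stacking these systems gives constant matrices $E,C$ and a state matrix $F_0+\mu F_1$. It is Hurwitz for $0<\mu<1$, and the squared $\mathcal H_2$-norm is $\psi(\mu)$. Multiplying the state matrix by $1+\lambda$ divides this squared norm by $1+\lambda$, and
$$(1+\lambda)(F_0+\mu F_1)=F_0+\lambda(F_0+F_1).$$
Thus $A=F_0$, $B=H=I$, $K=-(F_0+F_1)$ realizes $\phi$. ∎

## Appendix C

*Proof of Theorem 3:* We first prove necessity. Since (3) is strict, it also holds at some level $a<c$. Shift by $a$ and use the coordinates $(2Q)^{-1/2}x$. Then
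$$K=B^T,\qquad A+A^T\preceq-\kappa I,\qquad\kappa>0. \tag{11}$$
For complex $\lambda$ with $\operatorname{Re}\lambda\ge0$ and every complex matrix $X$,
$$\operatorname{Re}\operatorname{Tr}\big(X^*(A_\lambda X+XA_\lambda^T)\big)\le-\kappa\|X\|_F^2.$$
So the solution of (2), and hence $\phi$, is bounded on this closed half-plane. For real $\lambda\ge0$, the matrix $A_\lambda$ is Hurwitz and $\phi(\lambda)\ge0$.

For sufficiency, assume $\phi\not\equiv0$. Choose $a<c$ so close to $c$ that $\phi(a)>0$, $\phi\ge0$ on $[a,\infty)$, and there is no pole in $\operatorname{Re}\lambda\ge a$. Shift to $a=0$, so that $c>0$.

*Step 1: a supply of LMI designs.* Let $\mathcal A$ consist of the finite sums of terms
$$\frac{f(s)}{p_1\cdots p_n},\qquad p_j=s+\alpha_j+\beta_j\lambda,$$
where $f$ is stable, $n\ge1$, and $\alpha_j,\beta_j\ge0$ are not both zero. This set is closed under products and under multiplication by stable functions.

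For $T_1,\dots,T_l\in\mathcal A$, the sum $\sum_i\|T_i\|^2$ is the performance function of an LMI design of level $c$. To see this, realize each term as a cascade. The resulting state matrix $A-\lambda R$ is block triangular, with $R$ diagonal and nonnegative. In suitable coordinates for the filters, every diagonal block of $A-cR$ has negative-definite symmetric part. Rescaling the blocks makes the off-diagonal blocks arbitrarily small and leaves $R$ unchanged. Then $B=K=R^{1/2}$ and $Q=I/2$ satisfy (3).

If $\beta_1,\dots,\beta_n$ are distinct and $r$ is a real polynomial of degree less than $n$, then
$$r(\lambda)/(p_1\cdots p_n)\in\mathcal A. \tag{12}$$
This follows by induction on the degree, using $\lambda=(p_1-p_2-\alpha_1+\alpha_2)/(\beta_1-\beta_2)$.

Write $\phi=q^2\phi_1$, with $q$ a real polynomial and $\phi_1$ finite and positive on $[0,\infty)$, by removing the zeros of $\phi$ in $(0,\infty)$. Then $\phi_1$ is stable, and $\phi_1\sim\gamma\lambda^{-m}$ at infinity with $\gamma>0$ and $m\ge2\deg q$. Call a function *admissible* if it equals $\sum_i\|t_i\|^2$ for $\lambda>0$, with each $q(\lambda)t_i\in\mathcal A$. Admissible functions form a convex cone. It suffices to prove that $\phi_1$ is admissible.

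*Step 2: reduction to odd $m$.* Suppose that $m$ is even. The function $(\gamma\lambda^2/\phi_1)^{1/(m+2)}-\lambda$ is bounded above on $[0,\infty)$. So, for some $\tau>1$,
$$\phi_1(\lambda)\ge\gamma\lambda^2(\lambda+\tau-1)^{-m-2}.$$
Let
$$t=\frac\lambda{s+1}\prod_{j=1}^{m/2+1}\frac j{s+j(\lambda+\tau)}.$$
By (12), $\|t\|^2$ is admissible. Moreover,
$$2\|t\|^2=\frac{\lambda^2}\pi\int_{\mathbb R}\frac1{1+\omega^2}\prod_j\frac1{(\lambda+\tau)^2+\omega^2/j^2}\,d\omega.$$
This rational function is analytic for $\operatorname{Re}\lambda>-\tau$. On $[0,\infty)$ it is at most $\lambda^2(\lambda+\tau)^{-m-2}$, and it is asymptotic to $\lambda^{-m}$. Therefore $\phi_1-2\gamma\|t\|^2$ is stable, is $o(\lambda^{-m})$, and is at least
$$\gamma\lambda^2\big[(\lambda+\tau-1)^{-m-2}-(\lambda+\tau)^{-m-2}\big].$$
It equals $\phi_1(0)$ at zero. So it is positive on $[0,\infty)$ and decays with order exactly $m+1$.

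We may thus assume that $m=2k-1$ and $\deg q<k$. Put $v=1/(1+\lambda)$.

*Step 3: if a polynomial $r$ is positive on $\mathbb R$, then $v^mr(v)$ is admissible.* Let $\deg r=2n$. For small $\theta>0$, the polynomial $r-\theta\sum_{i=0}^nv^{2i}$ is nonnegative and hence a sum of squares. Thus $r=\sum_{i,l=0}^n\Gamma_{il}v^{i+l}$ with $\Gamma\succ0$; this is the Gram matrix representation [9]. Define
$$t_i=(\epsilon s+1+\lambda)^{-i}\prod_{j=1}^k\big(s+j(1+\lambda)\big)^{-1},\qquad0\le i\le n.$$
By (12), $qt_i\in\mathcal A$. Rescaling the frequency by $1+\lambda$ gives
$$\langle t_i,t_l\rangle=g_{il}(\epsilon)\,v^{m+i+l}.$$
The numbers $g_{il}(\epsilon)$ are real and symmetric in $i,l$, and they tend to one common positive limit as $\epsilon\to0$. Hence the matrix $[\Gamma_{il}/g_{il}(\epsilon)]$ is positive definite for small $\epsilon>0$. Writing it as $Y^TY$, we obtain
$$v^mr(v)=\sum_j\Big\|\sum_iY_{ji}t_i\Big\|^2.$$

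*Step 4: absorbing a small error.* Now let
$$t=\frac{s^k}{(s+\lambda)^k(s+1)^{2k}},\qquad U=\Big(\frac{\lambda-s}{\lambda+s}\Big)^{k-1}\Big(\frac{1-s}{1+s}\Big)^{2k},\qquad\chi=\|t\|^2.$$
Substituting $\lambda=(s+\lambda)-s$ in $q$ shows that $qt\in\mathcal A$. By the Lyapunov equation, $\chi$ is rational and can have poles only at $0$ and $-1$. Its integral formula shows that it is bounded on $(0,\infty)$ and is $O(\lambda^{-2k})$. Hence $\chi/v^m$ is a polynomial in $v$.

We claim that
$$\chi+(1-v)v^{6k}e(\lambda)\ \text{ is admissible whenever $e$ is stable and }\|e\|_\infty\le2^{1-2k}. \tag{13}$$
Set $f=(-1)^k2^{2k-1}(s+1)^{-2k-1}e(s)$. Since $\|f\|_\infty\le1$, there is a stable $\tilde f$ with $|f|^2+|\tilde f|^2=1$ on the imaginary axis. The identity $(\lambda-s)/(\lambda+s)=1-2s/(s+\lambda)$ and the relative degree of $f$ give $qtUf\in\mathcal A$. Since $U$ is all-pass,
$$\|t(1+Uf)\|^2+\|t\tilde f\|^2=2\chi+2\langle t,tUf\rangle.$$
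By Cauchy's formula, with $s=\mathrm i\omega$,
$$\langle t,tUf\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{(-1)^ks^{2k}f(s)\,d\omega}{(\lambda-s)(\lambda+s)^{2k-1}(1+s)^{4k}}=(-1)^k2^{1-2k}\lambda v^{4k}f(\lambda).$$
The last expression equals $(1-v)v^{6k}e(\lambda)$, which proves (13).

*Step 5: exact decomposition.* The map $\lambda\mapsto v$ sends the closed right half-plane, together with infinity, onto the disc $\mathbb D=\{|2v-1|\le1\}$. Choose $\delta>0$ so that $g=(\phi_1-\delta\chi)/v^m$ is positive for $v\in[0,1]$. It is analytic on a neighborhood of $\mathbb D$.

Let $w=(1-v)v^{4k+1}$, so that $|w|\le1$ on $\mathbb D$. Hermite interpolation gives $g=r_0+wg_1$, with $r_0$ a real polynomial and $g_1$ a real rational function without poles in $\mathbb D$. For small $\theta>0$, take a Taylor polynomial $r_1$ of $g_1$ at $1/2$ with $|g_1-r_1|\le\theta$ on $\mathbb D$. Then $r_0+wr_1$ is positive on a real neighborhood of $[0,1]$. Consequently, for large $n$,
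$$r=r_0+wr_1+\theta w^2(2v-1)^{2n}$$
is positive on all of $\mathbb R$.

We have $g-r=\delta we$, where
$$e=\delta^{-1}\big(g_1-r_1-\theta w(2v-1)^{2n}\big).$$
As a function of $\lambda$, $e$ is stable and $\|e\|_\infty\le2\theta/\delta$. Taking $\theta\le4^{-k}\delta$, we obtain
$$\phi_1=v^mr(v)+\delta\big[\chi+(1-v)v^{6k}e\big].$$
Both terms are admissible, by Step 3 and (13). ∎

## Appendix D

*Proof of Theorem 4:* Assume (i). Let $a$ be any level at which (3) holds; this includes $c$ and some $a<c$. Shift by $a$ and normalize as in (11). Put
$$G=B^T(sI-A)^{-1}B,\qquad T_0=C(sI-A)^{-1}B.$$
Then $T_\lambda=T_0(I+\lambda G)^{-1}$, and $G+G^*\succeq0$ on the imaginary axis. For real $\lambda>0$,
$$\lambda\phi(\lambda)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\Big(T_0\big[\lambda^{-1}I+G+G^*+\lambda G^*G\big]^{-1}T_0^*\Big)\,d\omega. \tag{14}$$
For complex $\lambda$ with $\operatorname{Re}\lambda>0$, the Hermitian part of the bracket is at least $\operatorname{Re}(1/\lambda)I$. Its inverse therefore has positive-definite Hermitian part and norm at most $1/\operatorname{Re}(1/\lambda)$. So the integral is analytic in $\operatorname{Re}\lambda>0$ and has nonnegative real part. By the identity theorem, (14) holds throughout this half-plane.

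By Appendix C, $\phi$ has no pole in $\operatorname{Re}\lambda\ge0$. For real $\lambda>0$, we also have $(A_\lambda+A_\lambda^T)/(2\lambda)+BB^T\preceq0$. Comparison with (2) gives $P(\lambda)\preceq I/(2\lambda)$, so $\lambda\phi(\lambda)$ is proper. This proves (ii) and the last assertion of the theorem.

Assume (ii), and factor $2\operatorname{Re}Z(\mathrm i\omega)=|f(\mathrm i\omega)|^2$. Then (1) gives (iii).

Assume (iii). Let $(A_f,b_f,c_f,d_f)$ realize $f$, with $A_fQ_f+Q_fA_f^T=-I$ and $Q_f\succ0$. Take
$$A=\begin{bmatrix}a&0\\b_f&A_f\end{bmatrix},\quad B=E=K^T=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}d_f&c_f\end{bmatrix},\quad Q=\begin{bmatrix}1/2&0\\0&\tau Q_f\end{bmatrix}.$$
Then $T_\lambda=f/(s+\lambda-a)$ and $K=\frac12B^TQ^{-1}$. For large $\tau$,
$$AQ+QA^T-cBB^T=\begin{bmatrix}a-c&b_f^T/2\\b_f/2&-\tau I\end{bmatrix}\prec0.$$
This proves (i). ∎

## Appendix E

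*Proof of Theorem 5:* Let $Z(s)=s\,\phi(s+c)$. By Theorem 4 and (1),
$$\phi(\lambda)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}Z(\mathrm i\omega)}{(\lambda-c)^2+\omega^2}\,d\omega,\qquad\lambda>c, \tag{15}$$
with a nonnegative numerator. Both monotonicity statements follow.

Define $\kappa(x)=1-x/2$ on $[0,1]$ and $\kappa(x)=1/(1+x^2)$ on $[1,\infty)$. Both pieces are convex, and their values and slopes agree at $1$, so $\kappa$ is convex. On $[0,1]$,
$$(1+x^2)\kappa(x)=1-\tfrac12x(1-x)^2\in\big[\tfrac{25}{27},1\big].$$
Replacing the kernel in (15) by $\omega^{-2}\kappa((\lambda-c)/|\omega|)$ therefore gives the required $\check\phi$.

Jensen's inequality for $\check\phi$ and $\sum_i\lambda_i=2W$ give (5). For unweighted graphs we follow [1]. The inequalities $\lambda_N\ge1+\Delta\ge2M/(N-1)$ imply that $(\lambda_2,\dots,\lambda_N)$ majorizes the vector with one entry $1+\Delta$ and $N-2$ entries $(2M-1-\Delta)/(N-2)$. Summing $\check\phi$ over the two vectors gives (6).

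For sharpness, take the complete graph on four nodes with weights $(c+1)/4$, and add $t/2$ to the weight of one edge. Its nonzero eigenvalues are $c+1$, $c+1$ and $c+1+t$. With $a=c-1$, let
$$\phi(\lambda)=\frac1{(\lambda-a)^2+(\lambda-a)+t^2}.$$
The function $s/(s^2+s+t^2)$ is stable and positive real, so Theorem 4 realizes $\phi$. As $t\to\infty$,
$$\frac{2\phi(c+1)+\phi(c+1+t)}{3\phi(c+1+t/3)}\longrightarrow\frac{2+1/2}{3\cdot9/10}=\frac{25}{27}.$$

Finally, take the same graph with $t=3$ and, for $\epsilon>0$,
$$\phi(\lambda)=\epsilon+\frac{(\lambda-c-1)^2(\lambda-c-4)^2}{(\lambda+1)^4}.$$
This function satisfies the conditions of both Theorem 1 and Theorem 3. Here $\rho=3\epsilon$, while $\phi(2W/3)=\phi(c+2)\ge4/(c+3)^4$. Letting $\epsilon\to0$ proves the last claim. ∎

## Appendix F

*Proof of Theorem 6:* If (7) holds, put $t=\omega^2$ and integrate it against $\operatorname{Re}Z(\mathrm i\omega)/\pi$. By (15), $\rho(L,K)\le\rho(L',K)$.

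Conversely, for $a<c$ and $\gamma,t>0$, the function $s/(s^2+\gamma s+t)$ is stable and positive real. By Theorem 4,
$$\phi(\lambda)=\frac1{(\lambda-a)^2+\gamma(\lambda-a)+t}$$
is the performance function of a matched LMI design of level $c$. Apply the assumed inequality to this design and let $a\uparrow c$ and $\gamma\downarrow0$. The limit is (7). ∎
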